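\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}

\title{The Capacity of a Sampled White Gaussian Channel\\ with Feedback between the Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
Sampling theorems for the continuous-time white Gaussian feedback channel fix the encoder and let the sampling period tend to zero. We instead fix the decoder's sampling period $\delta$ and ask for the capacity under an average power constraint. The feedback is an uncoded copy of the output, possibly delayed and corrupted by white Gaussian noise. When it is read continuously, or at instants that divide each period evenly, we show that the capacity is $\frac{1}{2\delta}\log(1+\beta\delta)$, where $\beta$ solves an explicit scalar equation. For an arbitrary finite set of feedback instants, repeated in every period, we give a necessary and sufficient condition for linear noise cancellation to achieve capacity. When the condition fails, we still determine the capacity per period to within $0.255$ bit for each feedback instant inside the period. As an application, we show that the best placement of a given number of instants is geometric. With noiseless instantaneous feedback, this placement attains Shannon's band-limited formula, with the sampling rate of the feedback link in the role of the Nyquist rate.
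\end{abstract}

\section{Introduction}\label{intro}

Shannon's formula~\cite{sh49} for a white Gaussian channel with bandwidth $\omega$ and power $P$,
\begin{equation}\label{shannon}
\omega\log\left(1+\frac{P}{2\omega}\right),
\end{equation}
ties capacity to the number $2\omega$ of samples taken per unit time. Without a bandwidth limit, and with feedback, the channel is written as
\begin{equation}\label{channel}
Y(t)=\int_0^t X(s)\,ds+B(t),\qquad t\ge0,
\end{equation}
where $B$ is a standard Brownian motion and $X(s)$ depends on the message $M$ and the past output $Y_0^s$. Its capacity is $P/2$, whether or not the feedback is used~\cite{kzz}.

Liu and Han~\cite{lh} associated two discrete-time channels with (\ref{channel}) and a grid $\Delta_n\subset[0,T]$, which we take to be $\{0,\delta,\dots,n\delta\}$. In the \emph{sampled} channel, the decoder sees only $Y(\Delta_n)$, while the encoder keeps its continuous-time feedback. In the \emph{approximated} (Euler--Maruyama) channel, the feedback is restricted to the grid as well. For a fixed Lipschitz encoder, they proved that both mutual informations tend to $I(M;Y_0^T)$ as $\delta\to0$. Han and Shamai~\cite{hs} later bounded the sampling loss by $O(\delta^{1/2-\varepsilon})$.

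These theorems treat the two channels alike, and it is natural to ask whether their capacities agree at a fixed $\delta$. The approximated channel is a memoryless Gaussian channel with feedback, so its capacity is $\frac1{2\delta}\log(1+P\delta)$. Capacities of sampled channels without feedback have been studied in depth~\cite{ceg}, but the capacity of the sampled feedback channel does not seem to have been considered.

A classical process shows that the two capacities differ. Let $T'=\delta/(1-e^{-P\delta})$, let $\Theta\sim\mathcal N(0,T')$ be independent of $B$, and send
$$
X(t)=\frac{\Theta-Y(t)}{T'-t},\qquad 0\le t\le\delta .
$$
Then $Y$ is a Brownian bridge aimed at $\Theta$, so $(Y,\Theta)$ has the law of $(B,B(T'))$. The expected energy is $\int_0^\delta(T'-t)^{-1}dt=P\delta$, and $I(\Theta;Y(\delta))=P\delta/2$. Hence the sampled channel has capacity $P/2$ for \emph{every} $\delta$. This encoder is of the type introduced by Elias~\cite{el} and Schalkwijk and Kailath~\cite{sk}, and the identity between energy and information is an instance of F\"ollmer's~\cite{fo}.

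The bridge uses feedback that is continuous, instantaneous and noiseless. This paper determines how much of its gain survives when the feedback is sampled, has delay $\tau$, and carries white noise of intensity $\sigma^2$. For example, for continuous feedback and $\tau\le\delta$, the capacity is $\frac1{2\delta}\log(1+\beta\delta)$, where
$$
P\delta=\beta\delta-\frac{\beta(\delta-\tau)-\log(1+\beta(\delta-\tau))}{1+\sigma^2}.
$$
A similar formula holds for feedback read at all multiples of $\delta/N$. When $\tau=\sigma=0$, it interpolates between the approximated channel ($N=1$) and the sampled channel ($N=\infty$).

These rates are achieved by cancelling noise linearly inside each period and coding across periods, a form of concatenation also used in~\cite{cl}. The difficulty lies in the converse. Noise that has been fed back is interference known to the encoder, and against such interference nonlinear precoding can be far better than linear cancellation~\cite{co,esz}. We show that nonlinear codes do win for some feedback schedules, and we identify those schedules exactly. Evenly spaced schedules are never among them.

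Two lines of earlier work are closest to ours. With finitely many feedback instants, our channel has in-block memory in the sense of Kramer~\cite{kr}. For finite alphabets, he expressed the capacity of such channels as a maximum over code trees, and noted that feedback can help only inside a block. With a single feedback instant inside each period, our channel is a causal, sum-power version of Weissman's Gaussian channel with action-dependent states~\cite{we}. The capacity of the \emph{noncausal} version was found in~\cite{dps,cm}, building on~\cite{ssv}. The first step of our converse extends their second-moment bound from two stages to any number. We then turn that bound into a convex program, and prove that the linear scheme achieves the causal capacity precisely when it satisfies the optimality conditions of the program.

Section~\ref{notations} defines the model. Section~\ref{main} states the capacity theorems, and Section~\ref{applications} applies them, in particular to the best placement of the feedback instants. The two main proofs are in Sections~\ref{proof-general} and~\ref{proof-even}.

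\section{Notations and Preliminaries}\label{notations}

Logarithms are natural, $x^+=\max(x,0)$, $h$ is differential entropy and $D(\cdot\|\cdot)$ is relative entropy. We fix $P,\delta>0$ and $\tau,\sigma\ge0$, and put
$$
\theta\triangleq\frac1{1+\sigma^2},\qquad \kappa\triangleq(\delta-\tau)^+ .
$$
The feedback signal is $\tilde Y=Y+\sigma W$, where $W$ is a standard Brownian motion and $M,B,W$ are independent. The encoder reads $\tilde Y$ on a set of times $\mathcal S$, called the \emph{schedule}:
\begin{equation}\label{encoder}
X(t)=g\bigl(t,M,\{\tilde Y(s):s\in\mathcal S,\ s\le t-\tau\}\bigr),
\end{equation}
with $g$ measurable. A \emph{finite schedule} is a $\delta$-periodic subset of $[0,\infty)$ that contains $0$ and has finitely many points, say $N$, in $[0,\delta)$. The \emph{continuous schedule} is $[0,\infty)$. For the continuous schedule with $\tau=0$, we admit only encoders for which the resulting equation for $\tilde Y$ has a unique strong solution. No other regularity is assumed.

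A code of duration $T=n\delta$ and rate $R$ has a message uniform on $\lceil e^{TR}\rceil$ values, an encoder (\ref{encoder}) satisfying $\int_0^T\EX[X^2(t)]dt\le PT$, and a decoder that sees only $Y(\Delta_n)=(Y(0),Y(\delta),\dots,Y(n\delta))$. The capacity $\mathcal C$ is the supremum of the rates at which the average error probability can be made to vanish as $n\to\infty$.

Let $V=B+\sigma W$, so that $\tilde Y(t)=\int_0^tX(s)ds+V(t)$. For every encoder,
\begin{equation}\label{adapted}
X(t)\text{ is a function of }M\text{ and }\{V(s):s\in\mathcal S,\ s\le t-\tau\}.
\end{equation}
For a finite schedule, (\ref{encoder}) and (\ref{adapted}) are equivalent, by induction over the points of $\mathcal S$. For the continuous schedule, (\ref{adapted}) follows by induction over intervals of length $\tau$ if $\tau>0$, and from strong solvability if $\tau=0$.

We use the following standard facts; see~\cite{ga,pw}.
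\begin{itemize}
\item[(a)] $h(G)\le\frac12\log(2\pi e\,\EX[G^2])$. Consequently, if $Z$ is Gaussian and has correlation coefficient $\rho$ with $G$, then $I(Z;G)\ge-\frac12\log(1-\rho^2)$.
\item[(b)] If $F$ has law $Q'$, and law $Q_u$ given $U=u$, then $I(U;F)=\EX[D(Q_U\|Q)]-D(Q'\|Q)$ whenever $D(Q'\|Q)<\infty$.
\item[(c)] For $Q'\ll Q$ and bounded measurable $f$,
$$
\int f\,dQ'-\log\int e^f dQ\ \le\ D(Q'\|Q)\ \le\ \|dQ'/dQ-1\|^2_{L^2(Q)}.
$$
\item[(d)] Mutual information is lower semicontinuous under weak convergence of the joint law.
\item[(e)] If an input $U$ to a memoryless channel has output $F$ and mean cost less than $\Gamma$, then every rate below $I(U;F)$ is achievable with cost at most $\Gamma$ per letter.
\end{itemize}

\section{Capacity Theorems}\label{main}

We first describe one period of a finite schedule. Let $t_0=0$, and let $t_1<\dots<t_{k-1}$ be the points of $\mathcal S$ in $(0,\kappa)$, so that $1\le k\le N$. These are the samples that reach the encoder before the period ends. Define
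$$
r_0=\delta,\qquad r_i=\kappa-t_i\quad(0<i<k),\qquad r_k=0,\qquad \ell_i=r_{i-1}-r_i,
$$
$$
\nu_i=\theta(t_i-t_{i-1})\quad(0<i<k),\qquad \nu_k=\delta-\theta t_{k-1}.
$$
Thus $r_i$ is the time left to react to the $i$-th sample. All the $\ell_i$ and $\nu_i$ are positive. The variables
$$
Z_i=\theta\,(V(t_i)-V(t_{i-1}))\quad(0<i<k),\qquad Z_k=B(\delta)-\sum_{i<k}Z_i
$$
are jointly Gaussian and uncorrelated, hence independent, and $Z_i\sim\mathcal N(0,\nu_i)$.

A \emph{scheme} consists of a random variable $U$, independent of $(Z_1,\dots,Z_k)$, and square-integrable inputs $X_i=f_i(U,Z_1,\dots,Z_{i-1})$, $1\le i\le k$. Its \emph{output} and \emph{energy} are
$$
F=\sum_{i=1}^k(\ell_iX_i+Z_i),\qquad \mathcal E=\sum_{i=1}^k\ell_i\,\EX[X_i^2].
$$

\begin{lem}\label{reduction}
Consider a finite schedule.

1) Every scheme with $\mathcal E\le P\delta$ satisfies $I(U;F)\le\delta\,\mathcal C$.

2) Let $\Psi$ be concave and nondecreasing, with $I(U;F)\le\Psi(\mathcal E)$ for all schemes. Then every code satisfies $I(M;Y(\Delta_n))\le n\Psi(P\delta)$, and $\delta\,\mathcal C\le\Psi(P\delta)$.
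\end{lem}

\begin{proof}
The interval $J_i=[\delta-r_{i-1},\delta-r_i)$ has length $\ell_i$. During it, the samples of $V$ available from the current period amount to $Z_1,\dots,Z_{i-1}$.

1) Sending $X_i$ on $J_i$ in every period creates a memoryless channel from $U$ to the increment $F$ of $Y$. The cost of a letter is its expected energy. Apply (e), staying silent in an arbitrarily small fraction of the periods to obtain slack in the cost.

2) Let $F_j=Y(j\delta)-Y((j-1)\delta)$, and let $U^{(j)}$ consist of $M$ and the paths of $B$ and $W$ up to time $(j-1)\delta$. Averaging $X$ over the translates of the $J_i$ gives a scheme with variable $U^{(j)}$ and output $F_j$. By Jensen's inequality, the energies of these schemes satisfy $\sum_j\mathcal E_j\le nP\delta$. Since $U^{(j)}$ determines $M,F_1,\dots,F_{j-1}$, the chain rule gives
$$
I(M;Y(\Delta_n))\le\sum_jI(U^{(j)};F_j)\le\sum_j\Psi(\mathcal E_j)\le n\Psi(P\delta).
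$$
Fano's inequality completes the proof.
\end{proof}

Let $\beta>0$ be the unique solution of
\begin{equation}\label{beta}
\sum_{i=1}^k\frac{\nu_i\beta}{1+\beta r_i}=P\delta,
\end{equation}
whose left side increases from $0$ to $\infty$. Put $a_i=1/(1+\beta r_i)$ for $0\le i\le k$, and
$$
S_i\triangleq\sum_{j>i}\nu_ja_j^2,\qquad \mu_i\triangleq\Bigl(\beta+\frac1{r_i}\Bigr)S_i=\frac{S_i}{r_ia_i},\qquad 0\le i<k .
$$

\begin{lem}\label{linear}
The linear scheme
\begin{equation}\label{scheme}
X_i=\frac U\delta-\beta\sum_{j<i}a_jZ_j,\qquad U\sim\mathcal N(0,\beta\delta S_0),
\end{equation}
has energy $P\delta$ and satisfies $I(U;F)=\frac12\log(1+\beta\delta)$.
\end{lem}

\begin{proof}
Since $1-\beta r_ja_j=a_j$, we have $F=U+\sum_ja_jZ_j$, and the sum has variance $S_0$. The energy is $\beta S_0+\beta^2\sum_jr_j\nu_ja_j^2=\beta\sum_j\nu_ja_j=P\delta$.
\end{proof}

\subsection{Arbitrary Finite Schedules}

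Our upper bound is a water-filling problem with additional constraints. Let
$$
K\triangleq\Bigl\{x\in[0,\infty)^k:\ x_i\le\frac{x_{i+1}}{1+\ell_{i+1}x_{i+1}}\ \text{ for }1\le i<k\Bigr\},
$$
$$
\Phi(\mathcal E)\triangleq\max\Bigl\{\frac12\sum_{i=1}^k\log(1+\ell_ix_i):\ x\in K,\ \sum_{i=1}^k\nu_ix_i\le\mathcal E\Bigr\}.
$$
The set $K$ is closed and convex, so $\Phi$ is concave and nondecreasing.

\begin{lem}\label{param}
A vector $x$ lies in $K$ if and only if $x_i=\beta_i/(1+\beta_ir_i)$ for some $0\le\beta_1\le\dots\le\beta_k$. In that case $1+\ell_ix_i=(1+\beta_ir_{i-1})/(1+\beta_ir_i)$.
\end{lem}

\begin{proof}
Start from $\beta_k=x_k$ and work downward. If $x_{i+1}$ has the stated form, the constraint on $x_i$ reads $0\le x_i\le\beta_{i+1}/(1+\beta_{i+1}r_i)$. This holds exactly when $x_i=\beta_i/(1+\beta_ir_i)$ with $0\le\beta_i\le\beta_{i+1}$. The last identity follows from $r_{i-1}=r_i+\ell_i$.
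\end{proof}

\begin{thm}\label{general}
For every finite schedule, the following statements hold.

1) $\displaystyle\Phi(P\delta)-\frac{k-1}2\log\frac{\pi e}6\ \le\ \delta\,\mathcal C\ \le\ \Phi(P\delta)$.

2) If
\begin{equation}\label{criterion}
\mu_i\ge\mu_0\qquad\text{for all }0<i<k,
\end{equation}
then $\delta\,\mathcal C=\Phi(P\delta)=\frac12\log(1+\beta\delta)$.

3) If (\ref{criterion}) fails, then $\delta\,\mathcal C>\frac12\log(1+\beta\delta)$.
\end{thm}

\begin{proof}
See Section~\ref{proof-general}.
\end{proof}

\begin{rem}
Thus the linear scheme (\ref{scheme}) achieves capacity if and only if (\ref{criterion}) holds. When (\ref{criterion}) fails, we do not determine $\mathcal C$ exactly. The bounds in 1) differ by less than $0.255(k-1)$ bits per period, whatever the other parameters are.
\end{rem}

\subsection{Evenly Spaced and Continuous Schedules}

For evenly spaced instants, the criterion (\ref{criterion}) holds at every power, delay and noise level. This gives the following formulas.

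\begin{thm}\label{even}
Let $P,\delta>0$ and $\tau,\sigma\ge0$. If $\mathcal S=\{0,\delta/N,2\delta/N,\dots\}$ for a positive integer $N$, or if $\mathcal S=[0,\infty)$, then
$$
\mathcal C=\frac1{2\delta}\log(1+\beta\delta).
$$
In the first case, $\beta$ is the unique positive solution of
\begin{equation}\label{beta-even}
P=(1-\theta)\beta+\frac\theta N\sum_{j=0}^{N-1}\frac{\beta}{1+\beta(j\delta/N-\tau)^+}.
\end{equation}
In the second case, it is the unique positive solution of
\begin{equation}\label{beta-cont}
P\delta=(\delta-\theta\kappa)\beta+\theta\log(1+\beta\kappa).
\end{equation}
\end{thm}

\begin{proof}
See Section~\ref{proof-even}.
\end{proof}

\begin{rem}
The value $\beta=P$ corresponds to the capacity without feedback. We have $\beta>P$ as soon as $\mathcal S$ meets $(0,\kappa)$. Hence feedback that arrives in time strictly increases capacity, however noisy it is, even though the forward noise is white.
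\end{rem}

\section{Applications of the Capacity Theorems}\label{applications}

We first ask where a given number of feedback instants should be placed. Although the capacity of some schedules is unknown, the largest capacity can be found exactly.

\begin{thm}\label{best}
Let $\tau<\delta$. The largest capacity among finite schedules with $N$ points per period is $\frac1{2\delta}\log(1+\beta_*\delta)$, where $\beta_*>0$ solves
\begin{equation}\label{beta-best}
P\delta=(\delta-\theta\kappa)\beta_*+\theta N\bigl((1+\beta_*\kappa)^{1/N}-1\bigr).
\end{equation}
It is attained by the schedule defined by $1+\beta_*(\kappa-t_i)=(1+\beta_*\kappa)^{1-i/N}$, $0\le i<N$.
\end{thm}

\begin{proof}
Fix a schedule with $N$ points per period. Let $x$ attain $\Phi(P\delta)$, let $\beta_i$ be as in Lemma~\ref{param}, and define $\bar\beta$ by $1+\bar\beta\delta=\prod_i(1+\ell_ix_i)$. The $i$-th factor increases with $\beta_i$, and the product telescopes when the $\beta_i$ are equal. Hence $\beta_1\le\bar\beta\le\beta_k=x_k$.

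Put $t_k=\kappa$ and $y_i=(t_i-t_{i-1})x_i$. Then $y_i=\ell_ix_i$ for $i\ge2$, and $1+y_1=(1+\beta_1\kappa)/(1+\beta_1r_1)$. Since $\beta_1\le\bar\beta$ and $\kappa\le\delta$,
$$
\prod_{i=1}^k(1+y_i)=(1+\bar\beta\delta)\,\frac{1+\beta_1\kappa}{1+\beta_1\delta}\ge1+\bar\beta\kappa .
$$
Append $N-k$ factors equal to $1$ and apply the AM--GM inequality. This gives
$$
P\delta\ge\sum_i\nu_ix_i=(\delta-\theta\kappa)x_k+\theta\sum_iy_i
\ge(\delta-\theta\kappa)\bar\beta+\theta N\bigl((1+\bar\beta\kappa)^{1/N}-1\bigr).
$$
So $\bar\beta\le\beta_*$, and Theorem~\ref{general} yields the upper bound. For the stated schedule, $\beta_*$ solves (\ref{beta}), so Lemmas~\ref{reduction} and~\ref{linear} yield the lower bound.
\end{proof}

For $\tau=\sigma=0$, the largest capacity is
$$
\frac N{2\delta}\log\Bigl(1+\frac{P\delta}N\Bigr).
$$
This is (\ref{shannon}) with $2\omega=N/\delta$, although the decoder receives only one of every $N$ samples.

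\medskip\noindent\textbf{The cost of imperfect feedback.}
Fix $P$ and $\delta$, and introduce one imperfection at a time. Expanding (\ref{beta-even}) by the trapezoidal rule and (\ref{beta-cont}) by Taylor's formula, around $\beta\delta=e^{P\delta}-1$, we obtain
$$
\frac P2-\mathcal C=
\begin{cases}
\sinh^2(P\delta/2)/(N\delta)+O(N^{-2}), & N\text{ evenly spaced instants},\\
2\tau\sinh^2(P\delta/2)/\delta^2+O(\tau^2), & \text{delay }\tau,\\
\sigma^2(e^{P\delta}-1-P\delta)/(2\delta)+O(\sigma^4), & \text{feedback noise }\sigma.
\end{cases}
$$
All three leading coefficients grow exponentially in $P\delta$. In comparison, geometric spacing with $\tau=\sigma=0$ loses only $P^2\delta/(4N)+O(N^{-2})$.

\medskip\noindent\textbf{One feedback instant inside the period.}
Let $\tau=\sigma=0$ and $N=2$, and put $c=t_1/r_1$ and $y=\beta r_1$. Then (\ref{criterion}) reduces to $y\ge c-1$, and (\ref{beta}) reads $P\delta=y+cy/(1+y)$. So (\ref{criterion}) is equivalent to $P\delta\ge2(c-1)$. In other words, the linear scheme achieves capacity if and only if
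$$
t_1\le\frac{2+P\delta}{4+P\delta}\,\delta .
$$

\medskip\noindent\textbf{Late feedback.}
Let $\tau=\sigma=0$ and $r_i=\delta\varepsilon^i$ for $0\le i<N$. As $\varepsilon\to0$, (\ref{beta}) gives $\beta\to P$, so in the limit the linear scheme gains nothing from feedback. For small $\varepsilon$, however, the vector $x_i=P\delta/(N\ell_i)$ lies in $K$, whence
$$
\delta\,\mathcal C\ge\frac N2\log\Bigl(1+\frac{P\delta}N\Bigr)-\frac{N-1}2\log\frac{\pi e}6 .
$$
Taking $P$ large and then $\varepsilon$ small, we see that the linear scheme can fall short of capacity by a factor arbitrarily close to $N$.

\section{Proof of Theorem~\ref{general}}\label{proof-general}

\subsection{Proof of 1)}

\textbf{Step 1.} We bound the energy and the mutual information of an arbitrary scheme in terms of the same second moments.

Let $\mathcal H_i$ be the $\sigma$-algebra generated by $U,Z_1,\dots,Z_i$. Consider the mutually orthogonal projections
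$$
\Pi_0=\EX[\,\cdot\,|\mathcal H_0],\qquad \Pi_i=\EX[\,\cdot\,|\mathcal H_i]-\EX[\,\cdot\,|\mathcal H_{i-1}]\quad(1\le i\le k).
$$
Since $X_j$ is $\mathcal H_{j-1}$-measurable,
\begin{equation}\label{proj}
\Pi_0F=\sum_j\ell_j\Pi_0X_j,\qquad \Pi_iF-Z_i=\sum_{j>i}\ell_j\Pi_iX_j\quad(1\le i\le k).
\end{equation}
Put $\xi_0=\Pi_0F$. For $i\ge1$, write $\Pi_iF=b_iZ_i+\xi_i$, where $b_i$ is a constant and $\EX[\xi_iZ_i]=0$. Let $p_i=\EX[\xi_i^2]$, and note that $b_k=1$ and $p_k=0$. We have $\EX[X_j^2]=\sum_{i<j}\EX[(\Pi_iX_j)^2]$ and $\sum_{j>i}\ell_j=r_i$. The Cauchy--Schwarz inequality applied to (\ref{proj}) therefore gives
\begin{equation}\label{energy}
\mathcal E\ \ge\ \frac{p_0}{r_0}+\sum_{i=1}^{k-1}\frac{(1-b_i)^2\nu_i+p_i}{r_i}.
\end{equation}

Next, let $s_i=\EX[(F-\EX[F|\mathcal H_i])^2]$ for $0\le i<k$. Then $\EX[F^2]=s_0+p_0$, and
\begin{equation}\label{s}
s_{k-1}=\nu_k>0,\qquad s_{i-1}=s_i+p_i+b_i^2\nu_i\quad(0<i<k).
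\end{equation}
By (a),
$$
I(U,Z_1,\dots,Z_{k-1};F)=h(F)-h(Z_k)\le\frac12\log\frac{s_0+p_0}{s_{k-1}} .
$$
For $0<i<k$, the variable $G=F-\EX[F|\mathcal H_{i-1}]$ has variance $s_{i-1}$ and covariance $b_i\nu_i$ with $Z_i$. Since $Z_i$ is independent of $\mathcal H_{i-1}$, (a) also gives
$$
I(Z_i;F|U,Z_1,\dots,Z_{i-1})=I(Z_i;F,U,Z_1,\dots,Z_{i-1})\ge I(Z_i;G)\ge\frac12\log\frac{s_{i-1}}{s_i+p_i}.
$$
Subtracting these terms by the chain rule, we obtain
\begin{equation}\label{information}
I(U;F)\ \le\ \frac12\sum_{i=0}^{k-1}\log\Bigl(1+\frac{p_i}{s_i}\Bigr).
\end{equation}

\textbf{Step 2.} We now change variables to reach the convex program. Define $0=\beta_0\le\beta_1\le\dots\le\beta_k$ by
\begin{equation}\label{recursion}
1+\beta_{i+1}r_i=\Bigl(1+\frac{p_i}{s_i}\Bigr)(1+\beta_ir_i),\qquad 0\le i<k,
\end{equation}
and let $x_i=\beta_i/(1+\beta_ir_i)$ for $1\le i\le k$. By Lemma~\ref{param}, $x\in K$. Since $\beta_0=r_k=0$, regrouping the factors gives
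\begin{equation}\label{product}
\prod_{i=0}^{k-1}\Bigl(1+\frac{p_i}{s_i}\Bigr)=\prod_{i=1}^k\frac{1+\beta_ir_{i-1}}{1+\beta_ir_i}=\prod_{i=1}^k(1+\ell_ix_i).
\end{equation}
Equation (\ref{recursion}) can be rewritten as $p_i/r_i=\beta_{i+1}s_i-\beta_i(s_i+p_i)$. Using (\ref{s}), we get
$$
\frac{p_0}{r_0}=\beta_1s_0,\qquad \frac{p_i}{r_i}=\beta_{i+1}s_i-\beta_is_{i-1}+\beta_ib_i^2\nu_i\quad(0<i<k).
$$
After telescoping, the right side of (\ref{energy}) becomes
\begin{equation}\label{square}
\beta_k\nu_k+\sum_{i=1}^{k-1}\nu_i\Bigl(\beta_ib_i^2+\frac{(1-b_i)^2}{r_i}\Bigr)\ \ge\ \sum_{i=1}^k\nu_ix_i.
\end{equation}
Here we minimized each quadratic in $b_i$, and equality holds when $b_i=1/(1+\beta_ir_i)$.

By (\ref{energy}), (\ref{information}), (\ref{product}) and (\ref{square}), every scheme satisfies $I(U;F)\le\Phi(\mathcal E)$. Lemma~\ref{reduction} now shows that every code satisfies
\begin{equation}\label{block}
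I(M;Y(\Delta_n))\le n\,\Phi(P\delta),
\end{equation}
and that $\delta\,\mathcal C\le\Phi(P\delta)$.

\textbf{Step 3.} For the lower bound, we superpose $k-1$ layers of the scalar lattice precoder of~\cite{esz}.

Let $x$ attain $\Phi(P\delta)$, let $\beta_i$ be as in Lemma~\ref{param}, and put $\beta_0=0$ and $b_i=1/(1+\beta_ir_i)$. Read downward from $s_{k-1}=\nu_k$, equations (\ref{s}) and (\ref{recursion}) define numbers $s_i>0$ and $p_i\ge0$.

Take $U=(U_0,\dots,U_{k-1})$ with independent components. Here $U_0\sim\mathcal N(0,p_0)$, and for $i\ge1$ the component $U_i$ is uniform on the centered interval of length $\sqrt{12p_i}$. Let $[\,\cdot\,]_i$ denote reduction into that interval modulo its length, with $[\,\cdot\,]_i=0$ if $p_i=0$. Put $\alpha_i=p_i/(p_i+s_i)$ and $\xi_0=U_0$, and define recursively, for $0<i<k$,
$$
A_i=\sum_{j=0}^{i-1}\xi_j+\sum_{j=1}^ib_jZ_j,\qquad \xi_i=[U_i-\alpha_iA_i]_i .
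$$
Given $Z_1,\dots,Z_k$ and $U_0,\dots,U_{i-1}$, the variable $\xi_i$ is uniform on its interval. Hence all the $\xi_i$ and $Z_j$ are independent and centered, with $\EX[\xi_i^2]=p_i$. Use the inputs
$$
X_j=\frac{\xi_0}{r_0}+\sum_{i=1}^{j-1}\frac{\xi_i-(1-b_i)Z_i}{r_i}.
$$
They give equality in (\ref{energy}) and (\ref{square}), so their energy is at most $P\delta$. The output is $F=\sum_{i=0}^{k-1}\xi_i+\sum_{i=1}^kb_iZ_i$.

By (a), $I(U_0;F)\ge\frac12\log(1+p_0/s_0)$. For $i\ge1$ with $p_i>0$, write $F=A_i+\xi_i+A_i'$, where $A_i'$ has variance $s_i$ and is independent of $\xi_i$. Then
$$
[U_i-\alpha_iF]_i=[(1-\alpha_i)\xi_i-\alpha_iA_i']_i .
$$
Reduction does not increase absolute values, so this variable has second moment at most $p_is_i/(p_i+s_i)$. Given $F$, it is a cyclic shift of $U_i$, so its differential entropy is at least $h(U_i|F)$. By (a),
$$
I(U_i;F)\ge\frac12\log(12p_i)-\frac12\log\frac{2\pi e\,p_is_i}{p_i+s_i}=\frac12\log\Bigl(1+\frac{p_i}{s_i}\Bigr)-\frac12\log\frac{\pi e}6 .
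$$
The resulting bound is trivial when $p_i=0$. Since the $U_i$ are independent, $I(U;F)\ge\sum_iI(U_i;F)$. The lower bound now follows from (\ref{product}) and Lemma~\ref{reduction}.

\subsection{Proof of 2)}

Let $x_i^*=\beta a_i$. This vector lies in $K$, satisfies $\sum_i\nu_ix_i^*=P\delta$, and has objective value $\frac12\log(1+\beta\delta)$. By 1) and Lemmas~\ref{reduction} and~\ref{linear}, it suffices to prove that $x^*$ attains $\Phi(P\delta)$.

Let $x$ be any feasible vector, and write $x_i=x_i^*+a_i^2y_i$. The concave function $z\mapsto z/(1+\ell_{i+1}z)$ has value $x_i^*$ and slope $a_i^2/a_{i+1}^2$ at $z=x^*_{i+1}$. Its tangent line therefore gives $x_i\le x_i^*+a_i^2y_{i+1}$. Together with the energy constraint, this shows that
\begin{equation}\label{y}
y_1\le\dots\le y_k,\qquad \sum_i\nu_ia_i^2y_i\le0 .
\end{equation}
Define
\begin{equation}\label{w}
w_i\triangleq\ell_ia_{i-1}a_i=r_{i-1}a_{i-1}-r_ia_i,\qquad\text{so that}\qquad\sum_{j>i}w_j=r_ia_i .
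\end{equation}
Since $1+\ell_ix_i^*=a_i/a_{i-1}$, the concavity of the logarithm gives
$$
\sum_i\log(1+\ell_ix_i)-\sum_i\log(1+\ell_ix_i^*)\le\sum_iw_iy_i .
$$
Now $\sum_{j>i}(\mu_0w_j-\nu_ja_j^2)=r_ia_i(\mu_0-\mu_i)$ for $0\le i<k$, and this vanishes for $i=0$. By (\ref{y}), summation by parts and (\ref{criterion}),
$$
\mu_0\sum_iw_iy_i\le\sum_i(\mu_0w_i-\nu_ia_i^2)y_i=\sum_{i=1}^{k-1}r_ia_i(\mu_0-\mu_i)(y_{i+1}-y_i)\le0 .
$$
Hence $x^*$ is optimal.

\subsection{Proof of 3)}

Fix $i$ with $0<i<k$ and $\mu_i<\mu_0$. We add one letter to the linear scheme. When the noise observed so far is exceptionally large, this letter pushes the output further in the same direction. The use of a rare large signal is in the spirit of~\cite{ve}.

\textbf{Step 1.} We first assign a score to each letter. For real $u$, let $Q_u=\mathcal N(u,S_0)$ be the output law of (\ref{scheme}) given $U=u$, and let $\mathcal E(u)=\mathcal E(0)+u^2/\delta$ be the corresponding energy. The unconditional output law is $Q=\mathcal N(0,\mu_0\delta)$, because $\mu_0\delta=(1+\beta\delta)S_0$. Define
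$$
L(u)\triangleq D(Q_u\|Q)-\frac{\mathcal E(u)}{2\mu_0}.
$$
The terms in $u^2$ cancel, so $L(u)=L(0)$ for all real $u$.

Let $A=\sum_{j\le i}a_jZ_j$ and $A'=\sum_{j>i}a_jZ_j$. These are independent, with variances $v=S_0-S_i>0$ and $S_i$. For $z>0$, put
$$
c=S_i/v,\qquad q=\PX(A\ge z),\qquad \xi=cz\,\mathbf 1_{\{A\ge z\}} .
$$
The new letter, denoted by $*$, uses the inputs of the letter $0$ and adds $\xi/r_i$ to $X_j$ for every $j>i$. Its output is $A+\xi+A'$, whose law we call $Q_*$. Direct computation gives
$$
\mathcal E(*)-\mathcal E(0)=\frac{\EX[\xi^2]}{r_i}-2\beta\,\EX[\xi A],\qquad
\int y^2\,(dQ_*-dQ_0)=\EX[\xi^2]+2\,\EX[\xi A].
$$
Moreover, $\log(dQ_0/dQ)(y)$ equals a constant minus $\beta y^2/(2\mu_0)$. The terms in $\EX[\xi A]$ therefore cancel in the score, leaving
\begin{equation}\label{score}
L(*)-L(0)=D(Q_*\|Q_0)-\frac{\beta+1/r_i}{2\mu_0}\,\EX[\xi^2]=D(Q_*\|Q_0)-\frac{\mu_i}{\mu_0}\cdot\frac{qc^2z^2}{2S_i}.
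\end{equation}

\textbf{Step 2.} We show that (\ref{score}) is positive for large $z$. Let $H=[(1+c)z-\sqrt z,\infty)$ and $\lambda=\log(q/Q_0(H))$. As $z\to\infty$,
$$
Q_*(H)\ge q\,\PX(A'\ge-\sqrt z)=(1-o(1))\,q .
$$
Gaussian tail asymptotics and the identity $1+c=S_0/v$ give
$$
\lambda=\frac{z^2}2\Bigl(\frac{(1+c)^2}{S_0}-\frac1v+o(1)\Bigr)=(1+o(1))\,\frac{c^2z^2}{2S_i}.
$$
Applying (c) with $f=\lambda\mathbf 1_H$, we obtain
$$
D(Q_*\|Q_0)\ge\lambda Q_*(H)-e^\lambda Q_0(H)=\lambda Q_*(H)-q\ge(1-o(1))\,\frac{qc^2z^2}{2S_i}.
$$
Since $\mu_i<\mu_0$, we can fix $z$ so that $L(*)>L(0)$.

\textbf{Step 3.} We now use the new letter with a small probability $\varepsilon$. With the remaining probability, draw $U$ from a centered Gaussian law whose variance makes the total energy equal to $P\delta$. This variance is $\beta\delta S_0+O(\varepsilon)$. The output law is then
$$
Q^{(\varepsilon)}=(1-\varepsilon)\,\mathcal N\bigl(0,(1+\eta)\mu_0\delta\bigr)+\varepsilon Q_*,\qquad\eta=O(\varepsilon).
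$$
Applying (b) at $\varepsilon$ and at $0$, we find
$$
I(U;F)=\frac12\log(1+\beta\delta)+\varepsilon\,(L(*)-L(0))-D(Q^{(\varepsilon)}\|Q).
$$
The density of the Gaussian component with respect to $Q$ has squared $L^2(Q)$-distance $(1-\eta^2)^{-1/2}-1=O(\varepsilon^2)$ from $1$. The density $dQ_*/dQ$ is bounded, because $Q_*\le Q_0+Q_{cz}$ and $S_0<\mu_0\delta$. By (c) and the triangle inequality, $D(Q^{(\varepsilon)}\|Q)=O(\varepsilon^2)$. Hence $I(U;F)>\frac12\log(1+\beta\delta)$ for small $\varepsilon>0$, and Lemma~\ref{reduction} completes the proof. \qed

\section{Proof of Theorem~\ref{even}}\label{proof-even}

\textbf{Step 1.} We verify (\ref{criterion}) for $t_i=i\delta/N$. There is nothing to check if $k=1$, so let $k\ge2$. By (\ref{w}),
$$
\mu_i=\frac{\sum_{j>i}w_j\rho_j}{\sum_{j>i}w_j},\qquad\text{where}\qquad\rho_j\triangleq\frac{\nu_ja_j^2}{w_j}=\frac{\nu_j}{\ell_j}+\beta\nu_ja_j .
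$$
It therefore suffices to show that $\rho_j$ is nondecreasing in $j$. This follows from three observations.
\begin{itemize}
\item The sequence $a_j$ is increasing.
\item The sequence $\nu_j$ is nondecreasing. Indeed, $\nu_j=\theta\delta/N$ for $j<k$, while $\nu_k\ge\delta-t_{k-1}\ge\delta/N$.
\item The sequence $\nu_j/\ell_j$ is nondecreasing. Its first term is at most $\theta$, since $\ell_1=\delta/N+\tau$. Its terms with $1<j<k$ equal $\theta$. Its last term is $(\delta-\theta t_{k-1})/(\delta-\tau-t_{k-1})\ge1$.
\end{itemize}
Thus 2) of Theorem~\ref{general} applies.

It remains to identify $\beta$. We have $\nu_k=(1-\theta)\delta+(N-k+1)\theta\delta/N$, and $\delta-\tau-i\delta/N\le0$ for $i\ge k$. So (\ref{beta}) reads
$$
P\delta=(1-\theta)\beta\delta+\frac{\theta\delta}N\sum_{i=1}^N\frac\beta{1+\beta(\delta-\tau-i\delta/N)^+},
$$
which is (\ref{beta-even}) with $j=N-i$.

\textbf{Step 2.} We pass to the continuous schedule. Let $\beta^{(N)}$ and $\beta^{(\infty)}$ solve (\ref{beta-even}) and (\ref{beta-cont}), respectively. By convergence of Riemann sums, $\delta$ times the right side of (\ref{beta-even}) tends to the right side of (\ref{beta-cont}) for each $\beta$. All these functions are continuous and strictly increasing in $\beta$, so $\beta^{(N)}\to\beta^{(\infty)}$. A code for a finite schedule is also a code for the continuous one. Hence $\mathcal C\ge\frac1{2\delta}\log(1+\beta^{(\infty)}\delta)$.

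For the converse, fix a code of duration $T=n\delta$ for the continuous schedule. For $N=2^m$, define
$$
X^{(N)}(t)=\EX\bigl[X(t)\,\big|\,M,\ \{V(j\delta/N):0\le j\delta/N\le t-\tau\}\bigr].
$$
The conditioning $\sigma$-algebra is piecewise constant in $t$, so a jointly measurable version exists. By (\ref{adapted}), it is an encoder for the evenly spaced schedule. By Jensen's inequality, it meets the power constraint.

Since $V$ has continuous paths, the conditioning $\sigma$-algebras increase with $m$ to the one generated by $M$ and $\{V(s):s\le t-\tau\}$. By (\ref{adapted}), martingale convergence and dominated convergence, $X^{(N)}\to X$ in $L^2([0,T]\times\Omega)$. The corresponding output samples $Y^{(N)}(\Delta_n)$ therefore converge to $Y(\Delta_n)$ in $L^2$. By (d), (\ref{block}) and Step 1,
$$
I(M;Y(\Delta_n))\le\liminf_{m\to\infty}I(M;Y^{(N)}(\Delta_n))\le\frac n2\log(1+\beta^{(\infty)}\delta).
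$$
Fano's inequality gives $\mathcal C\le\frac1{2\delta}\log(1+\beta^{(\infty)}\delta)$. \qed

\end{document}
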